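# Collaborative Machine Learning with Model Rewards for Unknown Test Queries: A Characterization and a Tight √2 Price

Claude

*Autonomous unpublished manuscript*

## Abstract

Collaborative *machine learning* (ML) can pay its parties in models instead of money. Such *model rewards* are usually graded by one number, such as information gain. A party, however, cares about its own test queries, which the central party does not know. This paper studies the reward schemes for Bayesian linear regression whose incentives hold at every test query: contributing more never hurts, and irrelevant data earns nothing. We characterize all such schemes using operator monotone functions. It follows that a fair scheme of this kind cannot give the full model to anyone once two parties have full-rank data. We then determine the cost in group welfare when data is costly to collect. In large collaborations, every equilibrium of every such scheme has a social cost of at least $\sqrt2-o(1)$ times the optimum. One explicit Gaussian noise injection scheme, which knows neither the queries nor the costs, matches this bound. It does so at every equilibrium for heterogeneous, well-conditioned queries with a common quadratic cost, and at a symmetric equilibrium for identical parties with general costs.

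## 1. Introduction

Hospitals that pool their records can train a better model than any of them could alone. If all of them receive that model unconditionally, each would rather let the others pay for the data. Sim et al. (2020) proposed to reward each party with its own model, degraded by Gaussian noise according to the party's contribution. They observed that parties have different and changing test queries and may be unable to agree on a validation set. They therefore valued data and rewards by the *information gain* (IG) on the model parameters.

The resulting guarantees concern IG, and need not hold at the queries that a party actually has. A party can buy the full model with data that helps no one, and it can lose accuracy at a query by contributing more (Example 1). Later fair schemes also grade rewards by a number (Tay et al., 2022; Sim et al., 2023; Filter et al., 2025). Data exchange markets instead assume that the parties' utilities are available to the central party (Bhaskara et al., 2024; Akrami et al., 2024).

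*Which reward schemes provide their incentives at every test query?* We require that more data never worsen a party's reward at any query, and that data on an unrelated task not affect it. With one parameter, the first condition allows any increasing reward curve. With many parameters, the two conditions are far more rigid. The information withheld from a party must behave like the posterior uncertainty of an auxiliary model trained on that party's own inputs.

*How much group welfare must be lost?* Schemes that encourage data collection often degrade a model only as a threat, which is not carried out in equilibrium (Karimireddy et al., 2022; Huang et al., 2023). Our characterization rules out such threats. In a large collaboration, each unit spent on data must be matched by a unit of accuracy that is actually destroyed. This forces a factor of $\sqrt2$ in social cost.

*Can that factor be attained without knowing the queries or the costs?* It can, by perturbing each other party's estimate with half of the recipient's own sampling covariance.

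This work contributes the following:

- A characterization of the monotone and local reward schemes, and a reduction showing that locality is without loss for guarantees that must survive irrelevant data (Secs. 4.1 and 4.2);
- A proof that, for these schemes, fairness excludes weak efficiency and stability (Sec. 4.2);
- An instance-by-instance lower bound of $\sqrt2-o(1)$ on the inefficiency of every equilibrium (Sec. 4.3); and
- A fair, closed-form scheme that attains $\sqrt2$, realized by Gaussian noise injection (Secs. 4.4 and 4.5).

The closest work is that of Huang et al. (2023). They also study strategic data collection for linear regression, but their mechanism is built from known design spaces and costs. Hakim et al. (2026) give a simple exchange rule for the case where a contribution is a single quantity; Corollary 1 shows that it has no monotone and local extension to regression. Chen et al. (2023) use noise that shrinks with the recipient's sample size, an idea that our scheme shares. They obtain a factor of 2 for normal mean estimation with a known cost. Since they also handle fabricated data, the two constants are not comparable.

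Our mathematical tools come from operator monotonicity (Löwner, 1934; Hansen, 1980; Kubo & Ando, 1980) and its multivariable form (Pálfia, 2014; Pascoe, 2018). We know of no earlier use of this theory for model rewards.

## 2. Problem Formulation

As in Sim et al. (2020), there is a trusted central party and a set $N\triangleq\{1,\dots,n\}$ of $n\ge2$ parties who do not falsify data. The parameters have prior $\theta\sim\mathcal N(0,I_d)$. Party $i$ has data $D_i=(X_i,y_i)$ with $y_i=X_i\theta+\mathcal N(0,I)$, and the noise is independent across parties. Other nondegenerate Gaussian priors and noise levels reduce to this case by a change of variables.

The *contribution* of party $i$ is $A_i\triangleq X_i^\top X_i\succeq0$, where $\succeq$ is the positive semidefinite order. A *profile* is $\mathbf A=(A_i)_{i\in N}$. For a coalition $C\subseteq N$, let
$$A_C\triangleq\sum_{i\in C}A_i,\qquad \Sigma_C\triangleq(I+A_C)^{-1},\qquad v_C\triangleq-\tfrac12\log\det\Sigma_C .$$
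So $\Sigma_C$ is the posterior covariance of $C$ and $v_C$ is its IG. We write $B_i\triangleq A_{N\setminus\{i\}}$ and $\Sigma_{-i}\triangleq(I+B_i)^{-1}$.

Each party has two characteristics that the central party does not know.

- **Test queries.** The matrix $W_i\succeq0$ is the second moment of party $i$'s test inputs, multiplied by its loss per unit of squared error. Let $W_N\triangleq\sum_iW_i$.
- **Cost.** Collecting $A_i$ costs $c_i(A_i)\in[0,\infty]$. The function $c_i$ is *sublinear*: $c_i(0)=0$, $c_i(tA)=tc_i(A)$ for $t>0$, and $c_i(A+A')\le c_i(A)+c_i(A')$. With sample sizes treated as continuous, this covers any input domain and any price per input.

## 3. Reward Valuation with Error Matrices

A model reward may be any randomized message computed from the pooled data, such as a noisy model, a subsample, or a lottery over models. We value it by its *error matrix*
$$R_i\triangleq\mathbb E\,\mathrm{Cov}(\theta\mid D_i,\text{ reward of }i).$$
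The least mean squared error with which party $i$ can estimate $x^\top\theta$ is $x^\top R_ix$. By the law of total variance,
$$\Sigma_N\preceq R_i\preceq\Sigma_{\{i\}}.\tag{1}$$
These inequalities express feasibility and individual rationality at every query. Every matrix in this interval can be realized (Sec. 4.5).

**Definition 1 (Reward Scheme).** A reward scheme assigns matrices $(R_i(\mathbf A))_{i\in N}$ satisfying (1) to every profile $\mathbf A$ in every dimension $d$.

Party $i$ receives the *full model* if $R_i=\Sigma_N$. Equivalently, the IG $r_i$ of its data and reward equals $v_N$, since both conditions say that it can recover the pooled posterior mean.

We use two equivalent descriptions of a reward, its *precision gain* $G_i$ and its *withheld covariance* $S_i$:
$$G_i\triangleq R_i^{-1}-I-A_i,\qquad S_i\triangleq(I+G_i)^{-1}-\Sigma_{-i}.$$
By (1), $0\preceq G_i\preceq B_i$ and $S_i\succeq0$. Moreover,
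$$R_i=\big(A_i+(\Sigma_{-i}+S_i)^{-1}\big)^{-1}.\tag{2}$$
Party $i$ thus does as well as if it received the others' posterior, widened by $S_i$, and then trained on its own data.

**Example 1.** Sim et al. (2020) set $r_i=(\phi_i/\max_j\phi_j)^\rho v_N$, where $\phi$ is the Shapley value of $v$. They realize $r_i$ by adding isotropic noise to the other parties' outputs. Let $n=d=2$.

(a) Suppose that all test queries lie along the first coordinate, $A_1=\mathrm{diag}(0,b)$, and $A_2=\mathrm{diag}(b,0)$. The Shapley values are equal. So party 1 receives the full model in exchange for useless data.

(b) Let $\rho=1/2$, $A_1=\mathrm{diag}(a,0)$, and $A_2=10^4I$. Then $G_1=gI$, where $(1+a+g)(1+g)=e^{2r_1}$. Raising $a$ from $99$ to $999$ lowers $g$ from about $8.8$ to $6.6$. The error of party 1 at the query $(0,1)$ *rises* from about $0.10$ to $0.13$.

## 4. Reward Schemes for Unknown Test Queries

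### 4.1. Incentives

Two conditions exclude the failures in Example 1. Operations on profiles act party by party, and $\oplus$ denotes a block-diagonal sum.

**Q1 Monotonicity.** Contributing more never worsens a party's reward at any query:
$$A_i\preceq A_i'\ \Rightarrow\ R_i(A_i',\mathbf A_{-i})\preceq R_i(A_i,\mathbf A_{-i}).$$

**Q2 Locality.** Rewards do not depend on the choice of coordinates, and independent tasks are rewarded separately. For all orthogonal $U$ and all profiles $\mathbf A,\mathbf J$,
$$R_i(U\mathbf AU^\top)=UR_i(\mathbf A)U^\top,\qquad R_i(\mathbf A\oplus\mathbf J)=R_i(\mathbf A)\oplus R_i(\mathbf J).$$

Q1 is the per-query counterpart of the monotonicity axiom F4 of Sim et al. (2020). Q2 is the counterpart of Shapley's additivity axiom, as IG adds over independent tasks. Neither condition requires continuity, symmetry among parties, or monotonicity in the others' data.

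Locality also arises without being imposed. A central party that does not know the queries cannot tell which parameters matter. The relevant task may be hidden inside a larger model, next to data $\mathbf J$ on irrelevant parameters. Call $(\mathbf J,U)$ a *context*, where $U$ is an orthogonal matrix of the combined dimension. On the relevant task, the parties then face the scheme
$$R_i^{\mathbf J,U}(\mathbf A)\triangleq\text{the leading }d\times d\text{ block of }\ U^\top R_i\big(U(\mathbf A\oplus\mathbf J)U^\top\big)U.$$

**Proposition 1.** *For every Borel measurable monotone scheme $R$, there is a monotone and local scheme $\bar R$ that, in each dimension, lies in the pointwise closed convex hull of the schemes $R^{\mathbf J,U}$.*

Appendix A gives the proof. Any weak linear inequality that $R$ guarantees in every context therefore holds for $\bar R$. Incentive constraints and welfare bounds are inequalities of this kind.

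### 4.2. Characterization and Consequences for Fairness

Fix $i$ and $\mathbf A_{-i}$, and regard $R_i$, $G_i$, and $S_i$ as functions of $A_i$. A *posterior map* is a function
$$A_i\mapsto E\Big(\Lambda+\sum_{s}K_s^\top A_iK_s\Big)^{-1}E^\top,\tag{3}$$
where the sum is finite, $\Lambda\succ0$ is $p\times p$ for some $p$, and $E$ and the $K_s$ are $d\times p$. This is the posterior covariance of $E\omega$ in an auxiliary regression with prior $\omega\sim\mathcal N(0,\Lambda^{-1})$ and input matrices $X_iK_s$.

**Theorem 1.** *A local scheme is monotone if and only if, for all $i$ and $\mathbf A_{-i}$, the withheld covariance $S_i$ can be approximated arbitrarily well by posterior maps on every finite set of contributions. In that case, $R_i$ is convex, $G_i$ is nondecreasing, and*
$$S_i(tA_i)\preceq S_i(A_i)/t\qquad\text{for all }0<t\le1.\tag{4}$$

Appendix B gives the proof. Inequality (4) limits every threat: if a party halves its data, its withheld covariance can at most double. In particular, a party from which nothing is withheld cannot be penalized for contributing less.

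Sim et al. (2020) require *weak efficiency*, meaning that some party receives the full model. Their *stability* condition implies weak efficiency. Their fairness conditions include *strict desirability*: if $v_{C\cup\{j\}}\ge v_{C\cup\{i\}}$ for all $C\subseteq N\setminus\{i,j\}$, strictly for some $C$, then $r_j>r_i$.

**Corollary 1.** *Suppose that a monotone and local scheme gives party $i$ the full model at $\mathbf A$. Then it does so at $(A_i',\mathbf A_{-i})$ for every $A_i'\succ0$. Consequently, if the scheme satisfies strict desirability, then weak efficiency and stability fail at every profile with at least two positive definite contributions.*

*Proof.* Choose $t\in(0,1]$ with $tA_i\preceq A_i'$. Then $S_i(A_i')\preceq S_i(tA_i)\preceq S_i(A_i)/t=0$. For the second claim, take $j\ne i$ with $A_j\succ0$ and let $A_i'=A_j/2$. Strict desirability would require $r_j>r_i=v_N$, which is infeasible. ∎

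For example, Hakim et al. (2026) give party $i$ a total of $\sum_{j\neq i}\min(A_i,A_j)$ data points from the others. For $d=1$, this rule is monotone and gives the full model only to the largest contributors. By Corollary 1, no monotone and local scheme agrees with it.

### 4.3. Group Welfare

Now let each party choose its contribution to minimize its prediction loss plus its cost:
$$\ell_i(\mathbf A)\triangleq\mathrm{tr}\big(W_iR_i(\mathbf A)\big)+c_i(A_i).$$
An *equilibrium* is a pure Nash equilibrium of this game. We measure group welfare by the *social cost* $\mathrm{SC}\triangleq\sum_i\ell_i$. The benchmark is a planner who dictates all contributions and gives everyone the full model:
$$\mathrm{OPT}\triangleq\inf_{\mathbf A}\Big[\mathrm{tr}(W_N\Sigma_N)+\sum_ic_i(A_i)\Big].$$
Define
$$b_i\triangleq\mathrm{tr}\big(W_i(R_i-\Sigma_N)\big),\qquad o_i\triangleq\mathrm{tr}(W_i\Sigma_NA_i\Sigma_N).$$
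Here $b_i$ is the accuracy that the scheme denies to party $i$. The quantity $o_i$ is the marginal benefit that $i$ would get from scaling up its data under full sharing. Finally, let $c_0\triangleq\inf\{c_i(A):i\in N,\ A\succeq I\}$ be the cost of data as informative as the prior.

**Theorem 2.** *Let $\mathbf A$ be an equilibrium of a monotone and local scheme.*

*(a) For every party $i$, $\ \sqrt{c_i(A_i)}\le\sqrt{b_i}+\sqrt{o_i}$.*

*(b) If $W_i\preceq\varepsilon W_N$ for all $i$, where $\varepsilon\le1$, then*
$$\mathrm{SC}\ \ge\ (\sqrt2-\sqrt\varepsilon)\,\mathrm{OPT}-2c_0.\tag{5}$$

*Moreover, let $R$ be any Borel measurable monotone scheme, local or not, and let $\mathbf A$ be an equilibrium of $R^{\mathbf J,U}$ in every context. Under the hypothesis of (b), the supremum of $\mathrm{SC}$ over contexts satisfies (5).*

Appendix C gives the proof. When no party has a large share of the total stake, the terms $o_i$ are negligible in aggregate. Part (a) then says that the accuracy destroyed is at least the amount spent on data. This resembles money burning in mechanism design (Hartline & Roughgarden, 2008). Data effectively costs twice its price, and the optimal social cost grows as the square root of that price. This explains the factor $\sqrt2$.

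### 4.4. Reward Scheme Attaining the Optimal Group Welfare

For $A\succeq0$, let $|b|^2_{A^{-1}}\triangleq\sup_w(2b^\top w-w^\top Aw)\in[0,\infty]$. This equals $b^\top A^{-1}b$ when $A\succ0$.

**Definition 2 (Reciprocal Noise Scheme).** Let
$$q_i(z)\triangleq z^\top B_iz+\frac12\sum_{j\ne i}|A_jz|^2_{A_i^{-1}}.$$
The scheme is $R_i=(I+A_i+G_i)^{-1}$, where $h^\top G_ih\triangleq\sup_z\big[2h^\top B_iz-q_i(z)\big]$.

For positive definite contributions, this reads
$$G_i=B_i(B_i+\Xi_i)^{-1}B_i,\qquad \Xi_i\triangleq\frac12\sum_{j\ne i}A_jA_i^{-1}A_j.\tag{6}$$

**Proposition 2.** *The reciprocal noise scheme satisfies (1), Q1, and Q2. It also has the following fairness properties.*

- ***Uselessness.*** *$G_i\preceq2(n-1)A_i$. In particular, a party without data receives nothing.*
- ***Symmetry and desirability.*** *If $A_i\succeq A_j$, then $R_i\preceq R_j$. If $A_i\succ A_j$, then $R_i\prec R_j$.*
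- ***Strict monotonicity.*** *Adding $H\succeq0$ to $A_i$ increases $R_i^{-1}$ by at least $H$.*

**Theorem 3.** *The reciprocal noise scheme has the following guarantees.*

*(a) **Heterogeneous queries.** Fix $d$, $P\succ0$, and $1<\alpha\le\beta$. Let $c_i(A)=\mathrm{tr}(PA)$ and $\alpha P\preceq W_i\preceq\beta P$ for all $i$. Then an equilibrium exists, $\mathrm{OPT}=\Theta(\sqrt n)$, and every equilibrium satisfies*
$$\mathrm{SC}\le\sqrt2\,\mathrm{OPT}+O(1).$$
*The implied constants depend only on $d,P,\alpha,\beta$.*

*(b) **General costs.** Let all parties have the same $W\succeq0$ and the same lower semicontinuous sublinear cost $c$, with $c(A)\ge\kappa\,\mathrm{tr}A$ for some $\kappa>0$. For every $n$ and $d$, there is a symmetric equilibrium with $\mathrm{SC}\le\sqrt2\,\mathrm{OPT}$.*

Appendices D and E give the proofs. In (a), a sample at $x$ costs $x^\top Px$, and the matrices $W_i$ need not commute. The condition $\alpha>1$ says that a party working alone would want some data in every direction.

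Theorem 2 applies to (a) with $\varepsilon=O(1/n)$. Hence every equilibrium of every monotone and local scheme has $\mathrm{SC}\ge\sqrt2\,\mathrm{OPT}-O(1)$ on the same instance. **The worst equilibrium of the reciprocal noise scheme is therefore within an additive constant of the best equilibrium of any monotone and local scheme.** This remains true if the competing scheme is chosen with knowledge of the instance.

### 4.5. Realization by Noise Injection

Given $\theta$, the others' sufficient statistic $s_i\triangleq\sum_{j\ne i}X_j^\top y_j$ has distribution $\mathcal N(B_i\theta,B_i)$. Let $0\preceq G_i\preceq B_i$, and let $B_i^+$ be the pseudoinverse of $B_i$. The message
$$G_iB_i^+s_i+\mathcal N(0,\ G_i-G_iB_i^+G_i)$$
has distribution $\mathcal N(G_i\theta,G_i)$. It yields precision gain $G_i$, so every matrix in (1) is realizable.

For (6), the central party can simply send $s_i+\sum_{j\ne i}A_j\xi_j$ with independent $\xi_j\sim\mathcal N(0,\frac12A_i^{-1})$. This perturbs each other party's least-squares estimate by half of the recipient's sampling covariance, and then aggregates as usual.

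Under these realizations, a party cannot gain by submitting part of its data and privately training on the rest. If it holds $A_i$ and submits $A_i'\preceq A_i$, its final precision is $I+A_i+G_i(A_i')$. By Theorem 1, this is at most $I+A_i+G_i(A_i)$.

## 5. Discussion

**Comparison with two baselines.** Consider the setting of Theorem 3(a). If everyone always receives the full model, then every equilibrium has social cost $\Omega(n)$ (Appendix C), against an optimum of $\Theta(\sqrt n)$.

At the other extreme, a central party that knows the instance can compute the optimal total contribution $A^*$. It can give the full model to each party with $A_i\succeq A^*/n$, and nothing to the others. A complying party has $\ell_i=O(n^{-1/2})$, a party working alone has $\ell_i=\Omega(1)$, and extra data is unprofitable by the optimality of $A^*$. So, for large $n$, this monotone scheme has an optimal equilibrium. It relies, however, on knowing which data is relevant.

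**Limitations.** Our results concern Gaussian linear models, squared error, unfalsified data, and pure equilibria. The lower bound does not cover schemes that offer a menu of rewards for different declared queries. For nonlocal schemes, it covers only equilibria that persist in every context.

Locality and uselessness together forbid trading data on one task for data on an independent task, even when both tasks matter. Proposition 2 compares only parties whose contributions are ordered. Finally, we do not determine the optimal factor when heterogeneous queries are combined with general costs, or when costs differ across parties.

## 6. Conclusion

Requiring the incentives of model rewards to hold at every test query turns their design into a problem about operator monotone functions. The answer supports noise injection as the way to realize rewards, but excludes giving any party the full model under a fair scheme. In large collaborations, the resulting loss is at least a factor of $\sqrt2$, and one closed-form scheme attains this factor in both settings of Theorem 3. A natural next question is whether the same factor is attainable when parties can fabricate data.

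## A. Proof of Proposition 1

We use the Markov–Kakutani theorem: a commuting family of continuous affine self-maps of a nonempty compact convex subset of a Hausdorff locally convex space has a common fixed point.

By (1) and Tychonoff's theorem, the set of all schemes is compact and convex under pointwise convergence. First average $R$ over the orthogonal group with respect to Haar measure:
$$\tilde R_i(\mathbf A)\triangleq\int U^\top R_i(U\mathbf AU^\top)U\,dU.$$
The scheme $\tilde R$ is monotone. It is also *invariant*, meaning that it satisfies the first identity of Q2.

For a profile $\mathbf J$, possibly of dimension zero, let $T_{\mathbf J}$ map a scheme $R'$ to $(R')^{\mathbf J,I}$. This map is continuous and affine, and it preserves (1), monotonicity, and invariance. Also, $T_{\mathbf J}T_{\mathbf J'}=T_{\mathbf J\oplus\mathbf J'}$. These maps commute on invariant schemes, because swapping two blocks is an orthogonal transformation.

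The closed convex hull of $\{T_{\mathbf J}\tilde R\}_{\mathbf J}$ is preserved by every $T_{\mathbf J}$. It therefore contains a common fixed point $\bar R$, which is monotone and invariant. The fixed point property and a block swap show that the diagonal blocks of $\bar R_i(\mathbf A\oplus\mathbf J)$ are $\bar R_i(\mathbf A)$ and $\bar R_i(\mathbf J)$. The off-diagonal blocks vanish by invariance under $I\oplus(-I)$. So $\bar R$ is local.

Finally, in each dimension, $T_{\mathbf J}\tilde R$ is the average of $R^{\mathbf J,U}$ over $U$. It lies in the stated closed convex hull, and hence so does $\bar R$. ∎

## B. Proof of Theorem 1

Posterior maps are nonincreasing. If they approximate $S_i$ on finite sets, then $S_i$ is nonincreasing, and so is $R_i$ by (2). It remains to prove the converse and the additional properties.

### B.1. A Compression Inequality

Fix $d$. For a matrix $T$, write $\hat T\triangleq T\otimes I_d$. A *family* $\Phi$ maps positive semidefinite matrices of size $kd$ to positive semidefinite matrices of the same size, for every $k\ge1$, and satisfies
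$$\Phi(X\oplus Y)=\Phi(X)\oplus\Phi(Y),\qquad \Phi(\hat U^\top X\hat U)=\hat U^\top\Phi(X)\hat U$$
for all orthogonal $k\times k$ matrices $U$. The next lemma and its proof adapt Hansen (1980).

**Lemma 1.** *Let $\Phi$ be a nondecreasing family, and let $T$ be a $k\times p$ matrix with $T^\top T\preceq I$. Then $\hat T^\top\Phi(X)\hat T\preceq\Phi(\hat T^\top X\hat T)$. In particular, $\Phi$ is concave, and $\Phi(tX)\succeq t\Phi(X)$ for $0<t\le1$.*

*Proof.* Let $\gamma>1$ and $T_0=T/\sqrt\gamma$. Stacking $T_0$ on $(I-T_0^\top T_0)^{1/2}$ gives $p$ orthonormal columns. Complete them to an orthogonal matrix $U$ of size $k+p$.

The matrix $Y=\hat U^\top(X\oplus0)\hat U$ has leading $pd\times pd$ block $Y_{11}=\hat T^\top X\hat T/\gamma$. Since $Y\succeq0$,
$$Y\preceq\gamma Y_{11}\oplus\tfrac{\gamma}{\gamma-1}Y_{22}.$$
Apply $\Phi$ to both sides, take the leading block, and discard the positive semidefinite term involving $\Phi(0)$. This gives $\hat T^\top\Phi(X)\hat T/\gamma\preceq\Phi(\hat T^\top X\hat T)$. Now let $\gamma\downarrow1$.

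For concavity, apply the inequality to $X_1\oplus X_2$ with $T^\top=[\sqrt\lambda I\ \ \sqrt{1-\lambda}I]$. For the last claim, take $T=\sqrt tI$. ∎

Now fix a monotone and local scheme, a party $i$, and $\mathbf A_{-i}$. For $X$ of size $kd$, define $R(X)$, $G(X)$, and $S(X)$ as party $i$'s matrices when it contributes $X$ and each $j\ne i$ contributes $I_k\otimes A_j$. By Q2, these are families.

By Q1, $F\triangleq R^{-1}$ is a nondecreasing family, so it is concave. Matrix inversion is convex and decreasing, so $R$ is convex. Since $F(X)\succeq X$, for $H\succeq0$ and $0<s<1$ we have
$$F(X+H)\succeq(1-s)F(X)+sF(X+H/s)\succeq(1-s)F(X)+H.$$
Letting $s\downarrow0$ shows that $G$ is nondecreasing. Hence $S$ is nonincreasing, and
$$\Phi\triangleq(S+\delta I)^{-1}$$
is a nondecreasing family for each $\delta>0$. Lemma 1 gives $S(tX)+\delta I\preceq(S(X)+\delta I)/t$. Letting $\delta\downarrow0$ proves (4).

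### B.2. Approximation by Posterior Maps

The argument is a finite-dimensional version of the separation method of Effros and Winkler (1997), as used by Pálfia (2014). We give it in full because our matrices may be singular and only one argument of the scheme is monotone.

Take $\Phi$ as above and $d\times d$ contributions $Y_1,\dots,Y_m$. Put $p=md$ and $E=[I_d\ \cdots\ I_d]\in\mathbb R^{d\times p}$. Let $e\in\mathbb R^{pd}$ stack the columns of $E$, and let $Y^\circ=\bigoplus_l(I_d\otimes Y_l)$. Consider the following semidefinite program in $p\times p$ matrices $Z_l\succeq0$:
$$\max\ \sum_l\mathrm{tr}\big(Z_lE^\top\Phi(Y_l)E\big)\quad\text{s.t.}\quad\sum_lZ_l\otimes Y_l\preceq Y^\circ,\quad\sum_lZ_l\preceq I.$$

Its value is at most $\sum_l\mathrm{tr}\,\Phi(Y_l)$. To see this, write $Z_l=\sum_rz_{lr}z_{lr}^\top$. Let $T$ have rows $z_{lr}^\top$, and let $X=\bigoplus_{l,r}Y_l$. The constraints say that $T^\top T\preceq I$ and $\hat T^\top X\hat T\preceq Y^\circ$. The blocks of $\hat Te$ are $Ez_{lr}$. By Lemma 1, the objective therefore satisfies
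$$e^\top\hat T^\top\Phi(X)\hat Te\ \le\ e^\top\Phi(Y^\circ)e=\sum_l\mathrm{tr}\,\Phi(Y_l).$$

Let $\Pi\succeq0$ and $\Lambda\succeq0$ be the dual variables of the two constraints. Write $\Pi=\sum_s\pi_s\pi_s^\top$, and let $K_s\in\mathbb R^{d\times p}$ be the matrix whose stacked columns form $\pi_s$. Put $M(Y)=\Lambda+\sum_sK_s^\top YK_s$, and let $M_l$ be the $l$-th diagonal $d\times d$ block of $M(Y_l)$. The dual program is
$$\min\ \mathrm{tr}(\Pi Y^\circ)+\mathrm{tr}\Lambda=\sum_l\mathrm{tr}M_l\quad\text{s.t.}\quad M(Y_l)\succeq E^\top\Phi(Y_l)E\ \text{ for all }l.$$
It is strictly feasible, with $\Pi=I$ and $\Lambda$ large, so there is no duality gap. For each $\eta>0$, there is thus a feasible point with $\Lambda\succ0$ and $\sum_l\mathrm{tr}(M_l-\Phi(Y_l))\le\eta$. Feasibility gives $M_l\succeq\Phi(Y_l)$, and hence $M_l\preceq\Phi(Y_l)+\eta I$.

For every $h\in\mathbb R^d$,
$$h^\top\big(EM(Y_l)^{-1}E^\top\big)^{-1}h=\min_{Ez=h}z^\top M(Y_l)z.$$
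The right side is at least $h^\top\Phi(Y_l)h$ by dual feasibility. It is at most $h^\top M_lh$, by placing $h$ in block $l$ of $z$. So, as $\eta\downarrow0$,
$$EM(Y_l)^{-1}E^\top\to\Phi(Y_l)^{-1}=S(Y_l)+\delta I\qquad\text{for all }l.$$
Since $\delta>0$ was arbitrary, the proof is complete. ∎

## C. Proof of Theorem 2

**Part (a).** Fix $i$ and write $|h|_A^2=h^\top Ah$. For $\Omega\succ0$ and a query $x$, put $h^*=(A_i+\Omega^{-1})^{-1}x$ and $y^*=\Omega^{-1}h^*$. Expanding the squares shows that every pair with $A_ih+y=x$ satisfies
$$|h|^2_{A_i}+|y|_\Omega^2=x^\top(A_i+\Omega^{-1})^{-1}x+|h-h^*|^2_{A_i}+|y-y^*|^2_\Omega.\tag{7}$$
Let $(h,y)$ be the minimizing pair for $\Omega=\Sigma_{-i}+S_i$. By (2),
$$x^\top R_ix=|y|^2_{\Sigma_{-i}}+m(x),\qquad m(x)\triangleq|h|^2_{A_i}+|y|^2_{S_i}.$$

Suppose that party $i$ deviates to $tA_i$ with $0<t<1$. The pair $(h/t,y)$ is feasible for the new contribution. So (7) and (4) give
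$$x^\top R_i(tA_i)x\le|y|^2_{\Sigma_{-i}}+m(x)/t.$$
Write $W_i=\sum_kx_kx_k^\top$. The deviation saves $(1-t)c_i(A_i)$ and raises the prediction loss by at most $(1/t-1)\sum_km(x_k)$. As it is not profitable, dividing by $1-t$ and letting $t\uparrow1$ gives
$$c_i(A_i)\le\sum_km(x_k).\tag{8}$$

Next, apply (7) to the same pair $(h,y)$ with $\Omega=\Sigma_{-i}$, for which $h^*=\Sigma_Nx$. This yields
$$x^\top(R_i-\Sigma_N)x\ \ge\ |h-\Sigma_Nx|^2_{A_i}+|y|^2_{S_i}.$$
By the triangle inequality,
$$\sqrt{m(x)}\le\sqrt{x^\top(R_i-\Sigma_N)x}+|\Sigma_Nx|_{A_i}.$$
Minkowski's inequality over $k$, together with (8), proves (a).

**Part (b).** Put $L=\mathrm{tr}(W_N\Sigma_N)$ and $c=\sum_ic_i(A_i)$. Then
$$\sum_io_i\le\varepsilon\,\mathrm{tr}(W_N\Sigma_NA_N\Sigma_N)\le\varepsilon L.$$
Part (a) implies $b_i\ge c_i(A_i)-2\sqrt{c_i(A_i)o_i}$; when $c_i(A_i)<o_i$, the right side is nonpositive. With $c'=c+c_0$, the Cauchy–Schwarz and AM–GM inequalities give
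$$\mathrm{SC}=L+c+\sum_ib_i\ \ge\ L+2c'-2\sqrt{\varepsilon Lc'}-2c_0\ \ge\ (\sqrt2-\sqrt\varepsilon)\,2\sqrt{Lc'}-2c_0.$$

It remains to show that $\mathrm{OPT}\le2\sqrt{Lc'}$. For any $t>0$, the planner can scale $\mathbf A$ by $t$ and ask some party $j$ for an additional $tA_0$ with $A_0\succeq I$. The pooled precision is then at least $t(I+A_N)$. So $\mathrm{OPT}\le L/t+t(c+c_j(A_0))$. Taking the infimum over $j$, $A_0$, and $t$ proves (5).

**Nonlocal schemes.** Each equilibrium constraint is a weak linear inequality in two values of the scheme. An upper bound on $\mathrm{SC}$ at $\mathbf A$ is also a weak linear inequality. So $\mathbf A$ is an equilibrium of the scheme $\bar R$ from Proposition 1, and its social cost there is at most the supremum over contexts. Now apply (b). ∎

**Full sharing.** This scheme is monotone and local, with $b_i=0$. Hence $c\le\varepsilon L$ and $\mathrm{OPT}^2\le4L(\varepsilon L+c_0)$. In the setting of Theorem 3(a), this forces $L=\Omega(n)$, as claimed in Sec. 5.

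## D. Proof of Proposition 2

The function $q_i$ is a quadratic form on a subspace and is infinite elsewhere. It is unchanged by adding vectors from $\ker B_i$, and $q_i(z)\ge z^\top B_iz$. So $G_i$ is well defined and $0\preceq G_i\preceq B_i$, which gives (1). The Woodbury identity, applied on that subspace modulo $\ker B_i$, gives
$$x^\top R_ix=\min_z\Big[\,|x-B_iz|^2_{(I+A_i)^{-1}}+q_i(z)\Big].\tag{9}$$

Since $q_i$ is nonincreasing in $A_i$, the gain $G_i$ is nondecreasing. This proves Q1 and strict monotonicity. The objective in (9) separates over diagonal blocks and is unchanged by a simultaneous rotation, which proves Q2.

**Uselessness.** By convexity, $q_i(z)\ge|B_iz|^2_{A_i^{-1}}/(2(n-1))$. Hence $2h^\top B_iz-q_i(z)\le2(n-1)h^\top A_ih$.

**Symmetry and desirability.** Let $D=A_i-A_j\succeq0$, so that $B_j=B_i+D$. Let $z$ attain (9) for party $j$, and use the same $z$ for party $i$. With $u=x-B_jz$, we have $x-B_iz=u+Dz$. The variational definition of $|\cdot|^2_{A^{-1}}$ gives
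$$|u+Dz|^2_{(I+A_i)^{-1}}+z^\top B_iz\ \le\ |u|^2_{(I+A_j)^{-1}}+z^\top B_jz.$$
For $k\ne i,j$, we have $|A_kz|^2_{A_i^{-1}}\le|A_kz|^2_{A_j^{-1}}$. Finally,
$$|A_jz|^2_{A_i^{-1}}\le z^\top A_jz\le z^\top A_iz\le|A_iz|^2_{A_j^{-1}}.$$
Together these show that $x^\top R_ix\le x^\top R_jx$. If $D\succ0$ and $x\ne0$, then the last display is strict when $z\ne0$, and the first is strict when $z=0$. ∎

## E. Proof of Theorem 3

Both parts use the following bound on the optimum.

**Lemma 2.** *Let $P\succeq0$, $Q\succ0$, and $\sigma\ge0$. If $c_i(A)\ge\mathrm{tr}(PA)$ for all $i$ and $A$, and $W_N\succeq\sigma^2QPQ$, then $\mathrm{OPT}\ge2\sigma\,\mathrm{tr}(PQ)-\mathrm{tr}P$.*

*Proof.* With $Y=I+A_N$, the planner's objective is at least $\sigma^2\mathrm{tr}(QPQY^{-1})+\mathrm{tr}(PY)-\mathrm{tr}P$. Cauchy–Schwarz, applied to $Y^{-1/2}QP^{1/2}$ and $Y^{1/2}P^{1/2}$, gives $\mathrm{tr}(QPQY^{-1})\,\mathrm{tr}(PY)\ge(\mathrm{tr}\,PQ)^2$. The AM–GM inequality finishes the proof. ∎

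### E.1. Heterogeneous Queries

Let $V_i=W_i^{1/2}$. By (9), for $A_i\succ0$, the quantity $\ell_i$ is the minimum over $Z\in\mathbb R^{d\times d}$ of
$$f_i(A_i,Z)=\mathrm{tr}\big[(V_i-B_iZ)^\top(I+A_i)^{-1}(V_i-B_iZ)\big]+\mathrm{tr}\big[Z^\top(B_i+\Xi_i)Z\big]+\mathrm{tr}(PA_i).$$
Let $Z_i$ be a minimizer, and put $H_i=(I+A_i)^{-1}(V_i-B_iZ_i)$. By this definition and by optimality in $Z$,
$$V_i=H_i+A_iH_i+B_iZ_i,\qquad B_iH_i=(B_i+\Xi_i)Z_i.\tag{10}$$
The gradient of $f_i(\cdot,Z_i)$ at $A_i$ is
$$\Gamma_i=P-H_iH_i^\top-\tfrac12\sum_{j\ne i}A_i^{-1}A_jZ_iZ_i^\top A_jA_i^{-1}.$$
The smooth function $f_i(\cdot,Z_i)$ lies above $\ell_i$ and agrees with it at $A_i$. So $\Gamma_i\succeq0$ if party $i$ cannot gain by adding data, and $\Gamma_i=0$ if $A_i\succ0$ is a best response.

**Step 1: Best responses are bounded below, and an equilibrium exists.** Suppose that $A_i\succ0$ and $\Gamma_i\succeq0$. Then $H_iH_i^\top\preceq P$, and for every vector $w$,
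$$|H_i^\top A_iw|^2+\tfrac12\sum_{j\ne i}|Z_i^\top A_jw|^2\le|A_iw|_P^2.$$
The first identity in (10) and Cauchy–Schwarz now give
$$\sqrt\alpha\,|w|_P\le|V_i^\top w|\le|w|_P+\sqrt{2n-1}\,|A_iw|_P.$$
Taking $w$ to be any eigenvector of $A_i$ shows that
$$A_i\succeq aI,\qquad a\triangleq\frac{\sqrt\alpha-1}{\sqrt{2n-1}}.\tag{11}$$

For any $\mathbf A_{-i}$, the function $\ell_i$ is convex in $A_i$ by Theorem 1. It is continuous and coercive on $\{A_i\succeq aI/2\}$, so it has a minimizer there. That minimizer has $\Gamma_i\succeq0$ and hence satisfies (11). It is therefore an interior point and, by convexity, a best response.

Any other best response is joined to it by a segment of best responses. These are positive definite except possibly at the far endpoint, so every best response satisfies (11). Comparison with $A_i=0$ also gives $\mathrm{tr}(PA_i)\le\beta\,\mathrm{tr}P$.

All best responses thus lie in one compact convex set of positive definite matrices. On profiles from this set, $\ell_i$ is continuous by (6) and convex in $A_i$. A game with compact convex strategy sets and continuous losses, each convex in the player's own strategy, has a pure equilibrium (Rosen, 1965). This is also an equilibrium of the unrestricted game.

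**Step 2: All equilibrium contributions have order $n^{-1/2}$.** Fix any equilibrium. All $O(\cdot)$ bounds on matrices refer to the operator norm and are uniform over parties. By (11), $B_i^{-1}=O(n^{-1/2})$.

Let $\mu=\max_j\|A_j\|$, $p=\lambda_{\min}(P)$, and $\tau=p\mu/(2\,\mathrm{tr}P)$. Since $\sum_{j\ne i}A_j^2\preceq\mu B_i$, the deviation to $\tau I$ gives
$$\ell_i\le f_i(\tau I,B_i^{-1}V_i)\le\Big(1+\frac\mu{2\tau}\Big)\mathrm{tr}(W_iB_i^{-1})+\tau\,\mathrm{tr}P=O(n^{-1/2})+\frac{p\mu}2.$$
For a party attaining $\mu$, we have $\ell_i\ge p\mu$. Hence $\mu=O(n^{-1/2})$, and $\ell_i=O(n^{-1/2})$ for every $i$. All eigenvalues of $B_i$ and of $Q\triangleq A_N$ are therefore $\Theta(\sqrt n)$, and $\Xi_i=O(\sqrt n)$.

**Step 3: The individual optimality conditions add up to the planner's condition at twice the cost.** From $\mathrm{tr}(Z_i^\top B_iZ_i)\le\ell_i$, we get $Z_i=O(n^{-1/2})$. The second identity in (10) gives $H_i=O(n^{-1/2})$. The first identity, with $B_i^{-1}=Q^{-1}+O(n^{-3/2})$, then gives
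$$Z_i=Q^{-1}V_i+O(n^{-1}),\qquad Z_iZ_i^\top=Q^{-1}W_iQ^{-1}+O(n^{-3/2}).\tag{12}$$
Sum the equations $A_i\Gamma_iA_i=0$ over $i$ and exchange the order of summation:
$$\sum_jA_j\Big(P-H_jH_j^\top-\tfrac12\sum_{i\ne j}Z_iZ_i^\top\Big)A_j=0.$$
Let $\Delta\triangleq P-\frac12Q^{-1}W_NQ^{-1}$. By (12), each bracket equals $\Delta+O(n^{-1/2})$. Since $\sum_j\|A_j\|^2=O(1)$, it follows that $\sum_jA_j\Delta A_j=O(n^{-1/2})$. Taking the inner product with $\Delta$ and using (11),
$$na^2\|\Delta\|_F^2\le\sum_j\mathrm{tr}(\Delta A_j\Delta A_j)\le O(n^{-1/2})\,\|\Delta\|_F.$$
As $na^2\ge(\sqrt\alpha-1)^2/2$, we conclude that
$$W_N=2Q(P-\Delta)Q\quad\text{with}\quad\Delta=O(n^{-1/2}).\tag{13}$$

**Step 4: Social cost.** The equation $\mathrm{tr}(A_i\Gamma_i)=0$ reads $\mathrm{tr}(PA_i)=\mathrm{tr}(H_i^\top A_iH_i)+\mathrm{tr}(Z_i^\top\Xi_iZ_i)$. Substituting it into $f_i$ and using (12),
$$\ell_i=\mathrm{tr}(H_i^\top H_i)+\mathrm{tr}(Z_i^\top B_iZ_i)+2\,\mathrm{tr}(PA_i)=\mathrm{tr}(W_iQ^{-1})+2\,\mathrm{tr}(PA_i)+O(n^{-1}).$$
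Summing over $i$ and using (13) gives $\mathrm{SC}=4\,\mathrm{tr}(PQ)+O(1)$.

By (13), Lemma 2 applies with $\sigma=\sqrt2-O(n^{-1/2})$. It gives $\mathrm{OPT}\ge2\sqrt2\,\mathrm{tr}(PQ)-O(1)$. Hence $\mathrm{SC}\le\sqrt2\,\mathrm{OPT}+O(1)$. Since $\mathrm{OPT}\le\mathrm{SC}$ and $\mathrm{tr}(PQ)=\Theta(\sqrt n)$, we also have $\mathrm{OPT}=\Theta(\sqrt n)$. ∎

### E.2. General Costs

Put $u=(2n+1)/3$ and $w=(2n+7)/9$. Suppose that all parties other than $i$ contribute $A$. For all $h$ and $z$,
$$\tfrac43h^\top Az-z^\top Az\le\tfrac49h^\top Ah,\qquad \tfrac23h^\top Az-\tfrac12|Az|^2_{A_i^{-1}}\le\tfrac29h^\top A_ih.$$
Both are equalities when $A_i=A$ and $z=2h/3$. Adding them and using Definition 2 gives
$$R_i^{-1}\preceq I+uA+w(A_i-A),\quad\text{with equality if }A_i=A.\tag{14}$$

Let $g(Y)=\mathrm{tr}(W(I+Y)^{-1})$. By the assumptions on $c$, the function $wg+c$ has a minimizer $Y\succeq0$. Put $Q=I+Y$ and $P=wQ^{-1}WQ^{-1}=-w\nabla g(Y)$. Perturbing $Y$ to $Y+tY'$ and using sublinearity gives $c(Y')\ge\mathrm{tr}(PY')$ for all $Y'\succeq0$. Rescaling $Y$ gives $c(Y)=\mathrm{tr}(PY)$.

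Let every party contribute $A=Y/u$. By (14) and the convexity of $g$, any deviation $A_i$ has
$$\ell_i\ \ge\ g(Y)-\mathrm{tr}\big(P(A_i-A)\big)+c(A_i)\ \ge\ g(Y)+c(A).$$
The right side is the value of $\ell_i$ without deviating, so this profile is an equilibrium.

Let $\sigma=\sqrt{n/w}\in[1,3/\sqrt2]$, so that $W_N=\sigma^2QPQ$. Direct substitution and Lemma 2 give
$$\mathrm{SC}=\Big(\sigma^2+\frac nu\Big)\mathrm{tr}(PY)+\sigma^2\,\mathrm{tr}P,\qquad \mathrm{OPT}\ge2\sigma\,\mathrm{tr}(PY)+(2\sigma-1)\,\mathrm{tr}P.$$
Both traces are nonnegative, so it suffices to compare coefficients.

The inequality $\sigma^2+n/u\le2\sqrt2\,\sigma$ is equivalent to $n(4n+5)^2\le2(2n+1)^2(2n+7)$. This holds because the right side minus the left equals $32n^2+35n+14$. The inequality $\sigma^2\le\sqrt2(2\sigma-1)$ holds at $\sigma=1$ and $\sigma=3/\sqrt2$, and hence between them by convexity. Therefore $\mathrm{SC}\le\sqrt2\,\mathrm{OPT}$. ∎
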